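\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Regions with a Turn-Rate-Independent\\ Minimum-Time Escape Law for a Dubins Car}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dubins car leaves a circular region of the plane in minimum time by turning away from the center, and this feedback law is the same for every maximum turn rate. We ask which other regions have such a law. For bounded connected regions with smooth boundary on a complete oriented Riemannian surface, we prove that one feedback law is time-optimal for every turn rate if and only if the region is a rotationally symmetric geodesic disc without conjugate points. On any rotationally symmetric geodesic disc, turning away from the center is optimal above a finite critical turn rate and is not optimal below it. An explicit one-dimensional integral determines this rate. In the Euclidean plane, round discs are the only bounded connected open sets with a turn-rate-independent optimal law, with no assumption on the boundary.
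\end{abstract}

\section{Introduction}
\label{sec:introduction}

The turning ability of a vehicle changes with its load, its speed, and the condition of its actuators. A guidance law that is optimal without knowledge of the maximum turn rate is therefore attractive. \citet{Molloy2022} found such a law for a Dubins car (a vehicle with constant speed and bounded turn rate) that must leave a circular region of the plane in minimum time. The car turns as hard as it can toward the outward radial direction, and drives straight once it points that way. We call this the \emph{turn-away law}. In this paper, we ask what property of the circle allows a single law to serve every turn rate. We allow both the shape of the region and the curvature of the terrain to be arbitrary.

Shortest planar paths of bounded curvature were classified by \citet{Dubins1957}, and later derived from Pontryagin's principle \citep{Boissonnat1994}. Analogues are known on surfaces of constant curvature \citep{Monroy1998,Darbha2022}, including lists of candidate paths to a point of the sphere when the final heading is free \citep{Kumar2024}. On surfaces of variable curvature, \citet{Chitour2005} and \citet{Sigalotti2006} studied controllability and the structure of time-optimal trajectories. Results of this kind restrict the form of an optimal path. The choice among the remaining candidates generally depends on the turn rate.

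The escape problem has since been developed in several directions, all in the plane. \citet{Weintraub2024} also treated the circle, and \citet{Braun2024} let an agile pursuer move it. \citet{Weintraub2025} solved the problem for convex polygons by comparing the minimum times to the individual edges. These papers and \citet{Molloy2022} are the closest to ours. Each solves the problem for a given class of regions. To our knowledge, the converse problem of determining the region from a property of its optimal law has not been posed.

Our main contribution is the solution of this converse problem for bounded connected regions with smooth boundary. One law is optimal for all large turn rates exactly when the region is a disc of revolution (Theorem~\ref{thm:main}). One law is optimal for all turn rates exactly when this disc also has no conjugate points (Theorem~\ref{thm:geo}). Rotational symmetry is thus a conclusion of the theorems, and a condition on geodesics alone decides optimality among curved paths. In particular, we obtain a globally optimal closed-form feedback law on an infinite-dimensional family of surfaces, whose curvature may change sign. The step from geodesics to curved paths is an inequality that compares two turn rates (Lemma~\ref{lem:mono}).

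Section~\ref{sec:problem} states the problem. Section~\ref{sec:solution} derives the symmetry of the region and the critical turn rate. Section~\ref{sec:geo} relates the critical turn rate to conjugate points. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

Let $\Sigma$ be a complete, connected, oriented $C^\infty$ Riemannian surface with Gaussian curvature $K$. The state of the car is $z=(x,e)$, where $x\in\Sigma$ is its position and the unit tangent vector $e$ is its heading. With $J$ denoting counterclockwise rotation by $\pi/2$ and $D/dt$ the covariant derivative, the kinematics are
\begin{equation}
\label{eq:dynamics}
\dot x=e,\qquad \frac{De}{dt}=-\omega u\,Je .
\end{equation}
Here $\omega>0$ is the maximum turn rate, the control $u(t)\in[-1,1]$ is measurable, and $u>0$ turns the car to the right. The speed is normalized to $1$. For speed $v$, replace $\omega$ by $\omega/v$.

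A \emph{region} is a bounded connected open set $\Omega\subset\Sigma$ with nonempty boundary. It is \emph{smooth} if $\overline\Omega$ is a $C^\infty$ surface with boundary whose interior is $\Omega$. For a state $z$ with position in $\Omega$, the escape problem is
\begin{equation}
\label{eq:problem}
T_{\min}(z)\triangleq\inf\{T : \text{\eqref{eq:dynamics} holds on }[0,T],\ z(0)=z,\ x(T)\in\partial\Omega\}.
\end{equation}

A \emph{feedback law} is a Borel map $U$ from these states to $[-1,1]$. A \emph{closed-loop trajectory} is a solution of \eqref{eq:dynamics} with $u(t)=U(z(t))$ for almost every $t$. It is continued until it first reaches $\partial\Omega$, or for all time if it never does. We call $U$ \emph{optimal at $\omega$} if a closed-loop trajectory exists from every state, and every closed-loop trajectory escapes in the time \eqref{eq:problem}, this time being finite. Our aim is to find the regions for which one law is optimal at every $\omega>0$.

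A smooth region is a \emph{geodesic disc} with center $p$ and radius $\rho$ if $\exp_p$ maps the closed disc of radius $\rho$ diffeomorphically onto $\overline\Omega$. In positively oriented polar coordinates, its metric is $dr^2+f(r,\phi)^2d\phi^2$, with $f>0$ for $0<r\le\rho$ and $f/r\to1$ as $r\to0$. It is a \emph{disc of revolution} if $f$ depends only on $r$. Let $\psi\in(-\pi,\pi]$ be the angle from $\partial_r$ to $e$. Then \eqref{eq:dynamics} becomes
\begin{equation}
\label{eq:polar}
\dot r=\cos\psi,\qquad \dot\phi=\frac{\sin\psi}{f},\qquad
\dot\psi=-k\sin\psi-\omega u,\qquad\text{where } k\triangleq\frac{\partial_rf}{f}.
\end{equation}
The turn-away law on a geodesic disc is
\begin{equation}
\label{eq:law}
U_*\triangleq\sgn\psi ,
\end{equation}
with $\sgn0=0$ and $U_*=0$ at the center. In the plane, $\psi$ is the heading angle minus the azimuth, so \eqref{eq:law} is the law of \citet{Molloy2022}.

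\section{Optimal Control Solution}
\label{sec:solution}

We first describe optimal trajectories at large turn rates, and deduce that a turn-rate-independent law forces rotational symmetry. We then determine the turn rates at which \eqref{eq:law} is optimal on a disc of revolution.

\subsection{Structure of Optimal Trajectories}

Our first lemma is the standard switching-function form of Pontryagin's principle for \eqref{eq:dynamics} (cf.\ \citealp{Sigalotti2006}). We include the derivation to fix signs and terminal conditions.

\begin{lem}
\label{lem:mp}
Along an optimal trajectory on $[0,T]$ there are a constant $\lambda_0\ge0$ and a function $W$ with Lipschitz derivative such that $W(T)=0$ and, almost everywhere,
\begin{equation}
\label{eq:switch}
u=\sgn W,\qquad \ddot W+(K+\omega^2)W=\omega\lambda_0u .
\end{equation}
If $W=\dot W=0$ at some time, then $\lambda_0>0$. If $\Omega$ is smooth and $W$ vanishes identically near $T$, then the path meets $\partial\Omega$ orthogonally.
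\end{lem}

\begin{proof}
On the unit tangent bundle, let $X$ generate the geodesic flow, let $V$ generate counterclockwise rotation of $e$, and put $Y\triangleq[V,X]$. The field $Y$ projects to $Je$. The structure equations are $[V,Y]=-X$ and $[X,Y]=KV$, and \eqref{eq:dynamics} reads $\dot z=X-\omega uV$.

If $\Omega$ is smooth, take as target all states over $\partial\Omega$. Otherwise, take all states over the point $x(T)$. In both cases the trajectory reaches a submanifold in minimum time. The minimum principle \citep[Ch.~12]{Agrachev2004} gives $\lambda_0\ge0$ and a nowhere vanishing costate $\lambda$ such that $\lambda(T)$ annihilates the tangent space of the target, and $u$ minimizes $\lambda_0+\langle\lambda,X-\omega uV\rangle$ with minimum value zero.

Put $h_1\triangleq\langle\lambda,X\rangle$, $h_2\triangleq\langle\lambda,Y\rangle$ and $W\triangleq\langle\lambda,V\rangle$. Then $W(T)=0$, $u=\sgn W$ where $W\ne0$, and
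\[
\dot W=-h_2,\qquad \dot h_2=KW+\omega uh_1,\qquad \lambda_0+h_1=\omega|W| .
\]
If $W=\dot W=0$, then $h_1\ne0$ because $\lambda\neq0$, and so $\lambda_0=-h_1>0$. At almost every zero of $W$ we have $\dot W=\ddot W=0$, and hence $u=0$. This gives \eqref{eq:switch}. Finally, if $W$ vanishes near $T$, then $\ker\lambda(T)$ is spanned by $V$ and $Y$. For smooth $\Omega$ this kernel is the tangent plane of the target, so $Je$ is tangent to $\partial\Omega$.
\end{proof}

Let $d(x)$ be the distance from $x\in\Omega$ to $\partial\Omega$. Let $N(x)$ be the nonempty compact set of initial unit velocities of shortest geodesics from $x$ to $\partial\Omega$. We use two standard facts. The first is the first variation formula \citep[Sec.~4.5]{Burago2001},
\begin{equation}
\label{eq:firstvar}
d(\exp_xy)=d(x)-\max_{n\in N(x)}\langle n,y\rangle+o(|y|).
\end{equation}
The second is that, at an interior point of a shortest geodesic to $\partial\Omega$, the set $N$ contains only the velocity of that geodesic, since shortest paths have no corners.

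The next lemma shows that an agile car makes exactly one turn. Distances between states are measured in any fixed Riemannian metric on the unit tangent bundle.

\begin{lem}
\label{lem:fast}
Fix a state $z=(x,e)$ with $x\in\Omega$. Let $\alpha$ be the least angle between $e$ and a vector of $N(x)$, and suppose that $0<\alpha\le\pi$. Let $\omega_j\to\infty$. For each $j$, take an optimal trajectory at rate $\omega_j$, of duration $T_j$, that starts within $\omega_j^{-2}$ of $z$. Then, along a subsequence, there are $\sigma\in\{-1,1\}$ and times $t_j<T_j$ such that:
\begin{enumerate}[a)]
\item the rotation of $e$ through the angle $-\sigma\alpha$ belongs to $N(x)$;
\item $u_j=\sigma$ on $[0,t_j]$, and $\omega_jt_j\to\alpha$; and,
\item $W_j=0$ and $u_j=0$ on $[t_j,T_j]$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $R\triangleq1/\omega_j$.

\emph{Step 1: an upper bound.} Choose a vector of $N(x)$ at angle $\alpha$ from $e$, and let $\gamma$ be its geodesic. Take Fermi coordinates $(\ell,h)$ along a short initial piece $0\le\ell\le\ell_1$ of $\gamma$, in which the metric is $(1+O(h^2))d\ell^2+dh^2$. After turning toward $\gamma$ at full rate for time $\alpha R$, the car has $\ell=R\sin\alpha+O(R^2)$, $h=O(R)$ and slope $O(R)$. It can merge with $\gamma$ at $\ell_1$ along the graph of a cubic $h(\ell)$ with coefficients $O(R)$. This graph has geodesic curvature $O(R)$, so it is admissible, and its length exceeds that of its projection onto $\gamma$ by $O(R^2)$. Following $\gamma$ afterwards gives
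\begin{equation}
\label{eq:upper}
T_j\le d(x)+R(\alpha-\sin\alpha)+O(R^2).
\end{equation}

\emph{Step 2: the limiting path.} Let $x_j(t)$ be the optimal path, and put $y_j(\tau)\triangleq R^{-1}\exp_x^{-1}x_j(R\tau)$. Note that $T_j/R\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ on bounded intervals to a unit-speed plane curve $y$ with $y(0)=0$, $y'(0)=e$ and $|y''|\le1$. The function $E_j(t)\triangleq t+d(x_j(t))$ is nondecreasing, and $E_j(T_j)=T_j$. By \eqref{eq:firstvar},
\begin{equation}
\label{eq:E}
E_j(R\tau)=d(x)+R\Big(\tau-\max_{n\in N(x)}\langle n,y(\tau)\rangle+o(1)\Big).
\end{equation}
Comparing with \eqref{eq:upper}, for every $\tau$ some $n\in N(x)$ satisfies $\int_0^\tau(1-\langle n,y'\rangle)\le\alpha-\sin\alpha$. The integrand is nonnegative and $N(x)$ is compact, so one $n$ serves for all $\tau$.

The angle $\chi(\tau)\in[0,\pi]$ between $y'$ and this $n$ is $1$-Lipschitz, and $\chi(0)\ge\alpha$. Thus $\chi\ge\max\{\alpha-\tau,0\}$. Equality must hold throughout, because $\int_0^\alpha(1-\cos(\alpha-\tau))\,d\tau=\alpha-\sin\alpha$. Hence $y$ is a unit-circle arc of length $\alpha$, with some control sign $\sigma$, followed by a ray in the direction $n$. This proves a).

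\emph{Step 3: no late turns.} Call a component of $\{W_j\ne0\}$ a \emph{turn}. If a turn does not contain $t=0$, then $W_j$ vanishes at both of its ends. Multiplying \eqref{eq:switch} by $W_j$ and integrating over such a turn gives
\[
\int\dot W_j^2\le\Big(\omega_j^2+\max_{\overline\Omega}|K|\Big)\int W_j^2 .
\]
By Wirtinger's inequality, the turn lasts longer than $3R$ when $j$ is large. There are therefore finitely many turns. There is at least one, since $y$ is not straight. Let $t_j$ be the end of the last turn.

Since $\tau-|y(\tau)|\to\alpha-\sin\alpha$, we can fix $\tau_0$ with $\tau_0-|y(\tau_0)|>\alpha-\sin\alpha-\frac12$. By \eqref{eq:upper} and \eqref{eq:E}, $E_j$ increases by at most $R(\frac12+o(1))$ after time $R\tau_0$. On the other hand, the ends of a full-rate arc of duration $3R$ in $\overline\Omega$ are at distance $R(2\sin\frac32+o(1))<2R$, so $E_j$ increases by more than $R$ along any such arc. The control is constant and equal to $\pm1$ during the time $\min\{t_j,3R\}$ that precedes $t_j$. It follows that $t_j\le R(\tau_0+3)$ for large $j$.

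Let $\tau_1$ be a limit point of $t_j/R$. The curve $y$ is straight after $\tau_1$, so $\tau_1\ge\alpha$. It is a circular arc just before $\tau_1$, so $\tau_1\le\alpha$. Hence $t_j/R\to\alpha$, and c) holds.

\emph{Step 4: only one turn.} We have $W_j(t_j)=\dot W_j(t_j)=0$, so $\lambda_0>0$. On the closure of the last turn, the function $w(\tau)\triangleq|W_j(t_j-R\tau)|/(\lambda_0R)$ solves
\[
w''+(1+R^2K)w=1,\qquad w(0)=w'(0)=0 .
\]
Thus $w=1-\cos\tau+O(R^2\tau^2)$, which is positive for $0<\tau\le3\pi/2$ when $j$ is large. Since $t_j/R\to\alpha\le\pi$, the last turn extends back to $t=0$. Its sign is $\sigma$ by Step~2, which proves b).
\end{proof}

\subsection{Symmetry of the Region}

Throughout this subsection, $U$ is a law that is optimal at every $\omega$ in an unbounded set $\Lambda\subset(0,\infty)$. We pass from trajectories to values of $U$ by the following observation.

\begin{quote}
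$(\ast)$ Suppose that, for some $\omega\in\Lambda$, $t_*>0$ and $\sigma\in\{-1,1\}$, every optimal trajectory from a neighborhood $O$ of $z$ has $u=\sigma$ on $[0,t_*]$. Then $U=\sigma$ almost everywhere near $z$.
\end{quote}
Indeed, let $\Phi_t$ be the flow of $X-\omega\sigma V$. For each $z'\in O$ we have $U(\Phi_tz')=\sigma$ for almost every $t\le t_*$. By Fubini's theorem, $U=\sigma$ almost everywhere on $\Phi_t(O)$ for almost every such $t$. For small $t$, this set is a neighborhood of $z$.

\begin{lem}
\label{lem:center}
Let $\Omega$ be any region, not necessarily smooth.
\begin{enumerate}[a)]
\item Suppose that exactly one vector of $N(x)$ is closest to $e$, and that it makes an angle $\alpha\in(0,\pi)$ with $e$. Then, almost everywhere near $(x,e)$, $U=1$ if this vector lies to the right of $e$, and $U=-1$ if it lies to the left.
\item If $p$ maximizes $d$, then $N(p)$ is the whole unit circle.
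\end{enumerate}
\end{lem}

\begin{proof}
In a), only one sign $\sigma$ is possible in Lemma~\ref{lem:fast}. For all large $\omega\in\Lambda$, every optimal trajectory that starts within $\omega^{-2}$ of $(x,e)$ then has $u=\sigma$ on $[0,\alpha/(2\omega)]$, since a sequence of exceptions would contradict that lemma. Now apply $(\ast)$.

For b), note that $N(p)$ is not a single vector $n$, or else $d$ would increase in the direction $-n$ by \eqref{eq:firstvar}. Suppose that $N(p)$ is not the whole circle. Then some component of its complement runs counterclockwise from $n_1\in N(p)$ to $n_2\in N(p)$ and has length $2\eta<2\pi$. Let $e$ be the rotation of $n_1$ through an angle $\beta$ with $\eta<\beta<\min\{2\eta,\pi\}$. The unique vector of $N(p)$ closest to $e$ is $n_2$, which lies to its left. By a), $U=-1$ almost everywhere on an open neighborhood of $(p,e)$.

Now parallel transport $e$ a short distance along the geodesic with initial velocity $n_1$. This gives a state $(x,e')$ in that neighborhood. The set $N(x)$ is a single vector, at angle $\beta$ to the right of $e'$. By a), $U=1$ almost everywhere near $(x,e')$, which is a contradiction.
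\end{proof}

\begin{lem}
\label{lem:revolution}
If $\Omega$ is smooth, then it is a disc of revolution, and $U=U_*$ almost everywhere.
\end{lem}

\begin{proof}
Let $p$ maximize $d$, and put $\rho\triangleq d(p)$. By Lemma~\ref{lem:center}, every geodesic of length $\rho$ from $p$ is a shortest path to $\partial\Omega$, and so meets $\partial\Omega$ orthogonally. Two of these geodesics cannot meet again in $\Omega$, because shortest paths have no corners. They cannot meet on $\partial\Omega$ either, because they would arrive with the same velocity.

Since the geodesics are minimizing, the Jacobi field $\partial_\phi$ does not vanish for $0<r<\rho$. At $r=\rho$, its covariant derivative is the derivative of the unit normal of $\partial\Omega$ in the direction $\partial_\phi$. If the field vanished there, its derivative would vanish too, and the field would be identically zero. Hence $\exp_p$ embeds the closed disc of radius $\rho$. The image of the open disc is open and closed in $\Omega$, so $\Omega$ is a geodesic disc. We have $N(x)=\{\partial_r\}$ for $x\ne p$, and Lemma~\ref{lem:center}a) gives $U=U_*$ almost everywhere.

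It remains to prove symmetry. Fix $x=(r_0,\phi_0)$ with $0<r_0<\rho$, and consider the state $z\triangleq(x,-\partial_r)$, which points at the center. For large $\omega$ and states $z'$ near $z$, let $T^\sigma(z')$ be the duration of the path that holds $u=\sigma$ until $\psi$ first vanishes and then runs radially outward. Both $T^+$ and $T^-$ are continuous near $z$, since $\psi$ reaches zero transversally.

For all large $\omega\in\Lambda$, every optimal trajectory that starts within $\omega^{-2}$ of $z$ is one of these two paths. To see this, apply Lemma~\ref{lem:fast} with $\alpha=\pi$ to a sequence of supposed exceptions. The final geodesic is orthogonal to $\partial\Omega$ by Lemma~\ref{lem:mp}, and is shorter than $\rho$ by \eqref{eq:upper}. It therefore runs radially outward, and $\psi(t_j)=0$. This is the first zero of $\psi$, because $\omega_jt_j\to\pi$ and $\dot\psi=-\sigma\omega_j+O(1)$ during the turn.

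If $T^+(z)\ne T^-(z)$, then $(\ast)$ makes $U$ almost everywhere constant near $z$. This is impossible, since $U_*$ changes sign at $\psi=\pi$. Hence $T^+(z)=T^-(z)$ for all large $\omega\in\Lambda$.

We expand this identity in $R=1/\omega$. Parametrizing the turn by $\chi=|\psi|$, we obtain from \eqref{eq:polar} that
\[
T^\sigma(z)=\rho-r_0+\int_0^\pi\frac{1-\cos\chi}{\omega+k(r_\sigma,\phi_\sigma)\sin\chi}\,d\chi ,
\]
where, uniformly in $\chi$,
\[
r_\sigma=r_0-R\sin\chi+O(R^2),\qquad
\phi_\sigma=\phi_0+\sigma R\,\frac{1+\cos\chi}{f(x)}+O(R^2).
\]
Subtracting,
\[
T^+(z)-T^-(z)=-2R^3\,\frac{\partial_\phi k(x)}{f(x)}\int_0^\pi\sin^3\chi\,d\chi+O(R^4).
\]
Since $\Lambda$ is unbounded, $\partial_\phi k(x)=0$. As $x$ was arbitrary and $k=\partial_r\log f$, the ratio $f(r,\phi)/f(r,0)$ does not depend on $r$. It tends to $1$ as $r\to0$, so $f$ does not depend on $\phi$.
\end{proof}

\subsection{Optimality on a Disc of Revolution}

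Let $\Omega$ now be any disc of revolution. Put $F(r)\triangleq\int_0^rf$ and $G(r)\triangleq f(r)+\omega F(r)$. To each state we attach the number
\[
c\triangleq f(r)|\sin\psi|+\omega F(r).
\]
This is the classical Clairaut integral, in its form for curves of constant geodesic curvature. By \eqref{eq:polar},
\begin{equation}
\label{eq:clairaut}
\frac{d}{dt}(f\sin\psi)=-\omega u\,\frac{dF}{dt}.
\end{equation}
Along \emph{every} trajectory, $c$ is therefore nondecreasing while $r$ increases, and nonincreasing while $r$ decreases. Also $c\le G(r)$, with equality when $\cos\psi=0$ or $r=0$.

The following definitions make sense for $\omega\ge0$. Suppose that
\begin{equation}
\label{eq:H}
G'=f'+\omega f>0\quad\text{on }[0,\rho).
\end{equation}
For $0\le c<G(\rho)$, let $q\triangleq G^{-1}(c)$ and $B(r,c)\triangleq\max\{c-\omega F(r),0\}$. Then $f-B=\min\{f,G-c\}$ is positive on $(q,\rho]$, and we define
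\[
\Theta(r,c)\triangleq\int_q^r\frac{f}{\sqrt{f^2-B^2}}\,dr,\qquad L_\omega(c)\triangleq\Theta(\rho,c).
\]
We will see that $L_\omega(c)$ is the escape time under \eqref{eq:law} from radius $q$ with a tangential heading. For $\omega=0$, \eqref{eq:H} is the Herglotz condition and $\Theta$ is the usual travel-time integral \citep[Ch.~2]{Paternain2023}. We say that \emph{$(\mathrm C_\omega)$ holds} if \eqref{eq:H} holds and $L_\omega$ is nonincreasing.

\begin{lem}
\label{lem:theta}
Assume \eqref{eq:H}. Then $\Theta(r,c)\to\Theta(r,0)=r$ as $c\to0$, and $\Theta$ is $C^1$ where $0<q<r\le\rho$. For $0<q<r_1<r_2\le\rho$,
\begin{equation}
\label{eq:diff}
\partial_c\Theta(r_2,c)-\partial_c\Theta(r_1,c)=\int_{r_1}^{r_2}\frac{fB}{(f^2-B^2)^{3/2}}\,dr .
\end{equation}
Moreover, put $m\triangleq G'(q)$ and $Q(q,\omega)\triangleq m^{5/2}L_\omega'(G(q))$. In the variable $s\triangleq F(r)-F(q)$,
\begin{equation}
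\label{eq:Q}
Q(q,\omega)=\lim_{\varepsilon\downarrow0}\bigg[m^{5/2}\int_\varepsilon^{F(\rho)-F(q)}\frac{B\,ds}{(f^2-B^2)^{3/2}}-\frac{m\,f(q)}{\sqrt{2\varepsilon}}\bigg].
\end{equation}
\end{lem}

\begin{proof}
For $q\le\rho/2$, \eqref{eq:H} bounds $f-B$ below by a fixed positive multiple of $r-q$. The integrand of $\Theta$ is at most $\sqrt{f/(f-B)}=O((r-q)^{-1/2})$, and dominated convergence in the variable $r-q$ gives the first claim.

Away from $r=q$ we may differentiate under the integral, since $B^2$ is $C^1$ and $\partial_cB^2=2B$. Near $r=q$, substitute $a\triangleq\sqrt{f^2-B^2}$. We have $\partial_r(a^2)=2f(f'+\omega B)$, and $f'+\omega B=m>0$ at $r=q$. Hence $r$ is locally a smooth function of $(a^2,c)$, and $\Theta=\int_0^a da/(f'+\omega B)$ has a smooth integrand. This proves that $\Theta$ is $C^1$, and it proves \eqref{eq:diff}. Since $\partial_ca=-B/a$ at fixed $r$, it also gives
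\begin{equation}
\label{eq:local}
\partial_c\Theta(r,c)=-\frac{B}{a\,(f'+\omega B)}+O(a).
\end{equation}
At $s=\varepsilon$ we have $a^2=2m\varepsilon+O(\varepsilon^2)$, so the right side is $-f(q)/(m\sqrt{2m\varepsilon})+O(\sqrt\varepsilon)$. Combining this with \eqref{eq:diff} and $ds=f\,dr$ gives \eqref{eq:Q}.
\end{proof}

We can now characterize optimality at a given turn rate. The proof of sufficiency compares the law directly with every admissible trajectory.

\begin{lem}
\label{lem:criterion}
Let $\omega>0$. If $(\mathrm C_\omega)$ holds, then $U_*$ is optimal at $\omega$. Conversely, if some law equal to $U_*$ almost everywhere is optimal at $\omega$, then $(\mathrm C_\omega)$ holds.
\end{lem}

\begin{proof}
Let $T_*\in(0,\infty]$ be the escape time of the trajectory that holds $u=\sgn\psi$ until $\psi=0$ and then runs radially outward.

\emph{The closed loop.} Assume \eqref{eq:H}. By \eqref{eq:clairaut}, $c$ is constant under $U_*$ while $\sin\psi\ne0$. In particular, a closed-loop trajectory cannot leave $\psi=0$, or leave the center with $\psi\neq0$, since $f|\sin\psi|$ would become negative. It leaves $\psi=\pi$ at once, along one of two mirror-image paths. At $|\psi|=\pi/2$, the derivative of $|\psi|$ is $-G'/f<0$. Hence a car that is heading inward descends to the radius $q=G^{-1}(c)$ and then moves outward, with $f|\sin\psi|=B(r,c)$ throughout. Here $c$ is the value at the initial state. Every closed-loop trajectory therefore escapes in the time
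\begin{equation}
\label{eq:Tstar}
T_*=\begin{cases}
L_\omega(c)-\Theta(r,c),&\cos\psi\ge0\text{ or }r=0,\\
L_\omega(c)+\Theta(r,c),&\cos\psi<0 .
\end{cases}
\end{equation}

\emph{Sufficiency.} Assume $(\mathrm C_\omega)$. Take any trajectory that escapes at a time $T$, with initial values $r_1,\psi_1,c_1$. Let $r_0$ be its least radius, attained at a time $t_0$, and put $c_0\triangleq c(t_0)\le G(r_0)$.

We claim that $c(t)\ge c_0$ whenever $t>t_0$ and $\dot r(t)>0$. Let $(t',t]$ be the largest interval after $t_0$ on which $r>0$ and $\dot r>0$. Then $c(t)\ge c(t')$. Either $t'=t_0$, or else $c(t')=G(r(t'))\ge G(r_0)\ge c_0$. This proves the claim. At all such times $f|\sin\psi|\ge B(r,c_0)$. Hence $\frac{d}{dt}\Theta(r(t),c_0)\le1$ whenever $t>t_0$ and $r(t)>r_0$, and so
\begin{equation}
\label{eq:outward}
T-t_0\ge L_\omega(c_0)-\Theta(r_0,c_0).
\end{equation}

If $r_0=r_1$, we may take $t_0=0$. The first case of \eqref{eq:Tstar} applies, and \eqref{eq:outward} says that $T\ge T_*$.

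If $r_0<r_1$, then $t_0$ is an interior minimum, so $c_0=G(r_0)$ and $\Theta(r_0,c_0)=0$. Reversing time preserves admissibility and the value of $c$, so the same argument gives $t_0\ge\Theta(r_1,c_0)$. Thus $T\ge M(c_0)$, where
\[
M(c)\triangleq L_\omega(c)+\Theta(r_1,c)=2L_\omega(c)-\int_{r_1}^\rho\frac{f\,dr}{\sqrt{f^2-B(r,c)^2}},\qquad 0\le c\le G(r_1).
\]
The last integral is nondecreasing in $c$, so $M$ is nonincreasing. There are two cases.
\begin{itemize}
\item If $\cos\psi_1\ge0$, then $T_*$ is the value of this integral at $c_1$, while $M(G(r_1))$ is its value at $G(r_1)\ge c_1$. Hence $T\ge M(G(r_1))\ge T_*$.
\item If $\cos\psi_1<0$, then $c$ is nonincreasing up to the first time $t'$ at which $\cos\psi=0$ or $r=0$. Hence $c_1\ge G(r(t'))\ge c_0$, and $T\ge M(c_1)=T_*$.
\end{itemize}

\emph{Necessity.} Let $U$ be optimal at $\omega$ and equal to $U_*$ almost everywhere. By Fubini's theorem, for almost every state with $0<\psi<\pi$, the arc $u=1$ satisfies the closed-loop equation of $U$ for as long as $\psi>0$. If the arc reaches $\psi=0$ inside $\Omega$, continue it by a closed-loop trajectory of $U$, which takes the minimum time $\rho-r$. Therefore
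\begin{equation}
\label{eq:ae}
T_*=T_{\min}\quad\text{for almost every state with }0<\psi<\pi .
\end{equation}

Suppose that \eqref{eq:H} fails. Since $G'(0)=1$, we have $G'(r_1)=0$ for some $r_1\in(0,\rho)$. Then $(r_1,\pi/2)$ is an equilibrium of the equations for $(r,\psi)$ with $u=1$. If $z$ is a state with these coordinates, it follows that $T_*(z')\to\infty$ as $z'\to z$. The fields $X\pm\omega V$ and their bracket span the tangent space. By the accessibility theorem of \citet{Krener1974}, applied in reverse time, the states from which $z$ can be reached within any given time $\varepsilon$ include a nonempty open set. This set lies within $O(\varepsilon)$ of $z$, and $T_{\min}\le T_{\min}(z)+\varepsilon<\infty$ on it. For small $\varepsilon$ this contradicts \eqref{eq:ae}. Hence \eqref{eq:H} holds.

By \eqref{eq:Tstar}, $T_*$ is $C^1$ for $\pi/2<\psi<\pi$, and it satisfies $1+XT_*-\omega\,\partial_\psi T_*=0$ there. Let $g_t$ be the geodesic flow. For small $t$ we have $T_{\min}(z)\le t+T_{\min}(g_tz)$. By \eqref{eq:ae} and continuity, $T_*$ satisfies the same inequality on this set of states. Hence $1+XT_*\ge0$, that is, $\partial_\psi T_*\ge0$.

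Now fix $c\in(0,G(\rho))$, and let $\bar r\in(q,\rho]$ be the supremum of the radii at which $B(r,c)>0$. For each $r\in(q,\bar r)$, there is a state with this value of $c$ and with $\pi/2<\psi<\pi$. At that state, \eqref{eq:Tstar} and \eqref{eq:diff} give
\[
0\le\partial_\psi T_*=f\cos\psi\,\bigg(2L_\omega'(c)-\int_r^{\bar r}\frac{fB}{(f^2-B^2)^{3/2}}\,dr\bigg).
\]
Since $\cos\psi<0$, the bracket is nonpositive. Letting $r\uparrow\bar r$ gives $L_\omega'(c)\le0$.
\end{proof}

Lemma~\ref{lem:criterion} imposes a separate condition at each turn rate. The next inequality shows that these conditions are nested.

\begin{lem}
\label{lem:mono}
Suppose that \eqref{eq:H} holds at some $\omega\ge0$, and let $\tilde\omega>\omega$. Then \eqref{eq:H} holds at $\tilde\omega$, and
\begin{equation}
\label{eq:mono}
Q(q,\tilde\omega)\le Q(q,\omega)-\big((\tilde\omega-\omega)f(q)\big)^{3/2},\qquad 0<q<\rho .
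\end{equation}
In particular, $(\mathrm C_\omega)$ implies $(\mathrm C_{\tilde\omega})$.
\end{lem}

\begin{proof}
The first claim is immediate. Fix $q$, mark quantities at rate $\tilde\omega$ with a tilde, and put $b\triangleq f(q)$ and $\delta\triangleq(\tilde\omega-\omega)b$. Then $\tilde m=m+\delta$. Let $\bar s\triangleq\min\{b/\tilde\omega,F(\rho)-F(q)\}$. On $(0,\bar s]$ we have $B=b-\omega s$ and $\tilde B=b-\tilde\omega s$, and $\tilde B$ vanishes beyond $\bar s$. The functions
\[
\zeta\triangleq f^2-B^2,\qquad \xi\triangleq B^2-\tilde B^2
\]
are positive on $(0,\bar s]$, and $f^2-\tilde B^2=\zeta+\xi$. Apply Jensen's inequality to $t\mapsto t^{-3/2}$ at the points $\zeta/m$ and $\xi/\delta$, with weights $m/\tilde m$ and $\delta/\tilde m$. Since $0\le\tilde B\le B$, we obtain
\begin{equation}
\label{eq:jensen}
\frac{\tilde m^{5/2}\tilde B}{(\zeta+\xi)^{3/2}}\le\frac{m^{5/2}B}{\zeta^{3/2}}+\frac{\delta^{5/2}\tilde B}{\xi^{3/2}} .
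\end{equation}
The last term can be integrated exactly. Since $\tilde\omega B-\omega\tilde B=\delta$,
\[
\frac{d}{ds}\,\frac{B}{\sqrt\xi}=-\frac{\delta\tilde B}{\xi^{3/2}} .
\]
Moreover, $B/\sqrt\xi\ge1$ at $s=\bar s$, and $\xi=2\delta s+O(s^2)$ near $s=0$. Therefore
\[
\int_\varepsilon^{\bar s}\frac{\delta^{5/2}\tilde B}{\xi^{3/2}}\,ds\le\frac{\delta\,b}{\sqrt{2\varepsilon}}-\delta^{3/2}+O(\sqrt\varepsilon).
\]
Integrate \eqref{eq:jensen} over $[\varepsilon,\bar s]$, and extend the integral of the nonnegative term $m^{5/2}B\zeta^{-3/2}$ up to $F(\rho)-F(q)$. Subtract $\tilde mb/\sqrt{2\varepsilon}=(m+\delta)b/\sqrt{2\varepsilon}$ from both sides and let $\varepsilon\downarrow0$. By \eqref{eq:Q}, the result is \eqref{eq:mono}.
\end{proof}

\subsection{Main Result}

We define the \emph{critical turn rate} of a disc of revolution by
\[
\omega_*\triangleq\inf\{\omega>0:(\mathrm C_\omega)\text{ holds}\}.
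\]

\begin{thm}
\label{thm:main}
Let $\Omega$ be a smooth region.
\begin{enumerate}[a)]
\item There is a feedback law that is optimal at every turn rate in some unbounded set if and only if $\Omega$ is a disc of revolution. Any such law equals the turn-away law \eqref{eq:law} almost everywhere.
\item On a disc of revolution, the turn-away law is optimal at $\omega$ if and only if $(\mathrm C_\omega)$ holds. The critical rate $\omega_*$ is finite. The law is optimal at every $\omega>\omega_*$ and at no $\omega\in(0,\omega_*)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:revolution}, \ref{lem:criterion} and \ref{lem:mono}, it only remains to show that $\omega_*<\infty$.

We first record a formula for $\omega=0$. If $f'>0$ on $[0,\rho]$, the substitution $a=\sqrt{f^2-c^2}$ gives $L_0(c)=\int_0^Ada/f'$, where $A\triangleq\sqrt{f(\rho)^2-c^2}$. At fixed $a$ we have $\partial_cr=c/(ff')$. Since $f''=-Kf$,
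\begin{equation}
\label{eq:L0}
L_0'(c)=c\,\bigg(\int_0^A\frac{K}{(f')^3}\,da-\frac{1}{A\,f'(\rho)}\bigg).
\end{equation}
Apply this to a concentric disc of small radius $\rho_0<\rho$. There $f'$ is close to $1$ and $A$ is small, so \eqref{eq:L0} is negative. The small disc thus satisfies $(\mathrm C_0)$, and by Lemma~\ref{lem:mono} it satisfies every $(\mathrm C_\omega)$.

Now choose $\omega_1>0$ with $f'+\omega_1f>0$ on the closed interval $[0,\rho]$. For small $q$, the function $B$ at rate $\omega_1$ vanishes on $[\rho_0,\rho]$. By \eqref{eq:Q}, $Q(q,\omega_1)$ is then the same for $\Omega$ as for the small disc, and so it is nonpositive. As $q\uparrow\rho$, formula \eqref{eq:local} applies uniformly with $r=\rho$, because $G'(\rho)>0$. It shows that $Q(q,\omega_1)\to-\infty$. Hence $Q(\cdot,\omega_1)$ is nonpositive outside a compact subinterval of $(0,\rho)$. On that subinterval it is bounded, and $f$ has a positive lower bound. By \eqref{eq:mono}, $Q(\cdot,\omega)\le0$ on $(0,\rho)$ for all large $\omega$.
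\end{proof}

In the plane, no regularity of the boundary is needed. In particular, the next corollary excludes every polygon.

\begin{cor}
\label{cor:plane}
Let $\Omega$ be a nonempty bounded connected open subset of the Euclidean plane. If one feedback law is optimal at every turn rate in an unbounded set, then $\Omega$ is a round disc.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:center}b), $\Omega$ contains an open disc whose whole boundary circle lies in $\partial\Omega$. Since $\Omega$ is connected, it equals this disc.
\end{proof}

\section{Geometric Interpretation}
\label{sec:geo}

We now identify the discs for which $\omega_*=0$. We say that $\Omega$ \emph{has no conjugate points} if no geodesic segment contained in the open set $\Omega$ carries a nonzero Jacobi field that vanishes at both ends. Informally, geodesics that fan out from a point do not refocus before they escape. The relation between focusing and the travel-time function is classical in ray theory. We prove the version that we need, which does not assume the Herglotz condition.

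\begin{lem}
\label{lem:conjugate}
A disc of revolution satisfies $(\mathrm C_0)$ if and only if it has no conjugate points.
\end{lem}

\begin{proof}
Here $\omega=0$ and $B=c$. Let $r_1$ be the first zero of $f'$ in $(0,\rho)$, and put $r_1=\rho$ if there is none. For $0<q<r_1$ and $c=f(q)$, let $\gamma_c$ be the geodesic with $r=q$, $\phi=0$ and $\psi=\pi/2$ at $t=0$. The definition of $\Theta(r,c)$ and the proof of \eqref{eq:diff} remain valid as long as $f>c$ on $(q,r]$.

The Jacobi field $\partial_c\gamma_c$ is normal to $\gamma_c$. Write it as $-j(t)J\dot\gamma_c$. The function $j$ is even by reflection symmetry, and $j(0)=1/f'(q)>0$. The radial component of the field is $\partial_cr=j\sin\psi$. Differentiating $\Theta(r(t),c)=t$ with respect to $c$ gives
\begin{equation}
\label{eq:jacobi}
\partial_c\Theta(r(t),c)=-j(t)\tan\psi(t),\qquad t>0,
\end{equation}
where $0<\psi(t)<\pi/2$.

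Suppose that $(\mathrm C_0)$ holds. By \eqref{eq:diff}, $\partial_c\Theta(r,c)<L_0'(c)\le0$ for $q<r<\rho$. Hence $j>0$ for as long as $\gamma_c$ stays in $\Omega$, and Sturm's separation theorem excludes conjugate points on it. Up to symmetry, every nonradial geodesic segment in $\Omega$ is part of some $\gamma_c$. A conjugate pair on a diameter would persist on nearby nonradial geodesics, because the zeros of a nonzero solution of $j''+Kj=0$ are simple. So there are no conjugate points.

Conversely, suppose that there are no conjugate points. A zero of $j$ at $t$ would make $\gamma_c(-t)$ and $\gamma_c(t)$ conjugate. So \eqref{eq:jacobi} gives $\partial_c\Theta(r,c)<0$ wherever it is defined with $r<\rho$. Assume that $r_1<\rho$, fix $r_2\in(r_1,\rho)$, and let $c$ increase to $c_*\triangleq\min_{[r_1,r_2]}f$.
\begin{itemize}
\item If $c_*=f(r_1)$, then $\Theta(r_2,c)\to\infty$, because $f-c_*=O((r-r_1)^2)$.
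\item If $c_*<f(r_1)$, then $\partial_c\Theta(r_1,c)$ stays bounded, while the integral in \eqref{eq:diff} tends to $+\infty$ because $f$ is Lipschitz.
\end{itemize}
Both cases contradict $\partial_c\Theta(r_2,c)<0$. Hence $f'>0$ on $[0,\rho)$, and letting $r\uparrow\rho$ gives $L_0'\le0$.
\end{proof}

We can now answer the question of Section~\ref{sec:problem}.

\begin{thm}
\label{thm:geo}
A smooth region admits a feedback law that is optimal at every turn rate $\omega>0$ if and only if it is a disc of revolution without conjugate points. In that case the turn-away law \eqref{eq:law} is such a law, every other one agrees with it almost everywhere, and the minimum escape time is \eqref{eq:Tstar}.
\end{thm}

\begin{proof}
A disc of revolution without conjugate points satisfies $(\mathrm C_0)$ by Lemma~\ref{lem:conjugate}. It then satisfies every $(\mathrm C_\omega)$ by Lemma~\ref{lem:mono}, and Lemma~\ref{lem:criterion} applies.

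Conversely, suppose that $U$ is optimal at every $\omega>0$. By Theorem~\ref{thm:main}, $\Omega$ is a disc of revolution and $U=U_*$ almost everywhere. By Lemma~\ref{lem:criterion}, $(\mathrm C_\omega)$ holds for all $\omega>0$. In particular $f'\ge0$, and each function $q\mapsto L_\omega(G(q))$ is nonincreasing and bounded by $L_\omega(0)=\rho$.

Fix $q$. As $\omega\downarrow0$, the function $B=\max\{f(q)-\omega s,0\}$ increases to $f(q)$. By monotone convergence,
\[
L_\omega(G(q))\ \longrightarrow\ \int_q^\rho\frac{f\,dr}{\sqrt{f^2-f(q)^2}} .
\]
The limit is therefore nonincreasing in $q$ and at most $\rho$. It would be infinite if $f'(q)=0$, so $f'>0$ on $[0,\rho)$. The limit is then $L_0(f(q))$. Thus $(\mathrm C_0)$ holds, and Lemma~\ref{lem:conjugate} shows that there are no conjugate points.
\end{proof}

\section{Illustrative Examples}
\label{sec:examples}

\emph{Nonpositive curvature.} A disc of revolution with $K\le0$ has no conjugate points, so the turn-away law is optimal on it at every turn rate. This covers all hyperbolic discs. The case $f(r)=r$ is the theorem of \citet{Molloy2022}.

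\medskip
\emph{Spherical caps.} Let $f(r)=\sin r$ and $\rho<\pi$. Write $\omega=\cot\eta$, where $\eta\in(0,\pi/2)$ is the geodesic radius of the turning circle. Then $G'(r)=\sin(r+\eta)/\sin\eta$, so \eqref{eq:H} holds exactly when $\rho+\eta\le\pi$. Assume this. Where $B>0$ we have $f^2-B^2=2ms-(1+\omega^2)s^2$, and evaluating \eqref{eq:Q} gives
\[
L_\omega'(G(q))=-\frac{\sin q\,\sin(q+\eta)+\bar s\cos(q+\eta)}{m^2\sin\eta\,\sqrt{2m\bar s-(1+\omega^2)\bar s^2}},\qquad
\bar s\triangleq\min\Big\{\frac{\sin q}{\omega},\,\cos q-\cos\rho\Big\}.
\]
The numerator is positive if $\cos(q+\eta)\ge0$. Otherwise it is at least $\cos\eta-\cos\rho\cos(q+\eta)$, which is nonnegative because $\eta\le\pi-\rho$. Hence
\[
\omega_*=\max\{0,-\cot\rho\}.
\]
The turn-away law is optimal exactly when the turning circle is no larger than the complementary cap. The hemisphere is the largest cap on which it is optimal at every turn rate.

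\medskip
\emph{A parabolic bowl.} Let $\Omega$ be the part of the surface $x_3=(x_1^2+x_2^2)/2$ with $x_1^2+x_2^2<P^2$. Here $f$ is the distance from the axis, $f'=(1+f^2)^{-1/2}$ and $K=(1+f^2)^{-2}$. With $A=\sqrt{P^2-c^2}$, formula \eqref{eq:L0} becomes
\[
L_0'(c)=c\,\bigg(\arsinh\frac{A}{\sqrt{1+c^2}}-\frac{\sqrt{1+P^2}}{A}\bigg).
\]
The bracket decreases with $c$, so $(\mathrm C_0)$ holds exactly when $P\arsinh P\le\sqrt{1+P^2}$. One law is therefore optimal at every turn rate if and only if
\[
P\le\sinh\tau_*\approx1.5089,\qquad\text{where }\tau_*>0\text{ and }\tau_*\tanh\tau_*=1 .
\]
Larger bowls have $0<\omega_*<\infty$, although every circle about the center is strictly convex.

\medskip
\emph{A hill on a plain.} Let $\Sigma$ be the graph of a smooth, radial, compactly supported function on the plane that is not identically zero. This surface is not flat. \citet{Green1985} proved that a smooth metric on $\mathbb R^2$ that is Euclidean outside a compact set and has no conjugate points is flat. Hence every sufficiently large disc about the axis contains a pair of conjugate points. However low the hill is, no law on such a disc is optimal at every turn rate, and turning away from the center fails to be optimal at small turn rates.

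\section{Conclusions and Future Work}
\label{sec:conclusion}

Among bounded connected regions with smooth boundary, a minimum-time escape law that is independent of the turn rate exists exactly on the discs of revolution without conjugate points. On the other discs of revolution, the turn-away law is optimal above a positive, finite critical rate and fails below it. We have not determined the optimal law below that rate. Unbounded regions and regions of higher dimension also remain to be classified.

\end{document}
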